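# Large directed networks: the normalizing constant by sorting and counting

Claude

*Autonomous unpublished manuscript*

Mele (2017) studies a network formation game whose stationary distribution is a directed exponential random graph model (ERGM). Let $\mathcal G_n$ be the set of the $2^{n(n-1)}$ directed graphs without loops on $[n]=\{1,\dots,n\}$. Given a rescaled potential $\mathcal T$, the model assigns to $G\in\mathcal G_n$ the probability

$$
\pi_n(G)=\exp\{n^2[\mathcal T(G)-\psi_n]\},\qquad 
\psi_n=\frac1{n^2}\log\sum_{G\in\mathcal G_n}e^{n^2\mathcal T(G)}. \tag{1}
$$

The large network analysis in Appendix D of that paper rests on its Theorem 10. For every bounded potential that is continuous in the cut distance, $\psi_n$ converges to the supremum of potential plus entropy. This note gives a short proof of that theorem in full generality.

The idea is to sort the nodes of each graph once, so that its adjacency matrix is close to a block matrix at every accuracy. Sorting costs a factor $n!=e^{o(n^2)}$. The sorted graphs lie in one compact set of *labeled* graphons, so replacing them by their block averages changes $\mathcal T$ by a uniformly small amount. The graphs with given block averages are then counted with binomial coefficients.

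The proof occupies Sections 3 and 4. Apart from elementary analysis, it uses two textbook facts.

* Every bounded sequence in $L^2$ has a weakly convergent subsequence.
* If $X$ is a sum of at most $N$ independent $[0,1]$-valued variables, then $\mathbb P(|X-\mathbb EX|>t)\le 2e^{-2t^2/N}$ for $t>0$ (Hoeffding, 1963).

Section 5 derives some consequences and is not needed for the proof.

## 1 A primer on graph limits

Let $\mathcal W$ be the set of *graphons*, the measurable functions $h:[0,1]^2\to[0,1]$ up to equality almost everywhere. No symmetry is imposed. The cut norm is

$$
\|f\|_\square=\sup_{A,B\subseteq[0,1]}\Big|\int_{A\times B}f\Big|\ \le\ \|f\|_1\ \le\ \|f\|_2 .
$$

We identify node $i\in[n]$ with the interval $(\frac{i-1}n,\frac in]$. An $n\times n$ matrix then becomes a function on $[0,1]^2$, and a graph $G$ becomes a graphon through its adjacency matrix. For a matrix, the supremum above is attained at sets of nodes $A,B\subseteq[n]$. This is because the integral is affine in the portion of any one node that belongs to $A$, and likewise for $B$.

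For a measure preserving bijection $\sigma$ of $[0,1]$, put $h_\sigma(x,y)=h(\sigma x,\sigma y)$. The cut distance is $\delta_\square(f,h)=\inf_\sigma\|f-h_\sigma\|_\square$. Identifying graphons at distance zero gives the metric space $(\widetilde{\mathcal W},\delta_\square)$.

We regard a continuous function on $\widetilde{\mathcal W}$ as a function on $\mathcal W$. It is then continuous in the cut norm, and its value at a graph does not depend on the labeling of the nodes.

Finally, with $0\log0=0$, define

$$
\mathcal I(u)=u\log u+(1-u)\log(1-u),\qquad \mathcal I(h)=\int_{[0,1]^2}\mathcal I(h(x,y))\,dx\,dy .
$$

## 2 Earlier approaches

### 2.1 Undirected graphs

Chatterjee and Diaconis (2013) deduce the undirected formula from the large deviation principle of Chatterjee and Varadhan (2011). The proof of that principle combines Szemerédi's regularity lemma, a large deviation bound in the weak topology, lower semicontinuity of $\mathcal I$, and compactness of $\widetilde{\mathcal W}$. Compactness is a theorem of Lovász and Szegedy (2007), proved with nested regularity partitions and martingale convergence. Hatami, Janson and Szegedy (2018) give related entropy bounds by counting graphs, again within the theory of graph limits.

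### 2.2 Directed graphs

Mele (2017) adapts the same chain of results: compactness (Lemma 5), large deviations (Theorem 8), and the variational formula (Theorem 10).

The shortest earlier route I know is that of Dupuis and Medvedev (2022, Section 5). It takes compactness of $\widetilde{\mathcal W}$ as given. It then uses a relative entropy representation, the chain rule, a martingale concentration bound, convergence in distribution of random graphons, and lower semicontinuity of the rate function.

Both routes need the compactness theorem and then a separate argument for the upper bound. Below, one construction on finite graphs does both jobs. The block averages it produces are themselves candidates in the variational problem, so the upper bound never passes entropy to a limit. As a result the proof needs no large deviation principle, martingale theorem, semicontinuity, or theorem about the quotient space.

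The contribution is this shortcut; the individual devices are known.

* The greedy splitting in Lemma 1 is the weak regularity argument of Frieze and Kannan (1999). Arranging nested partitions as intervals comes from Lovász and Szegedy (2007).
* Janson (2016) treats compactness through total boundedness and completeness, and Doležal and Hladký (2019) obtain it from weak limits.
* The binomial count is the method of types, also used by Hatami, Janson and Szegedy (2018).
* The factor $n!$ and the change of measure in the lower bound appear in Chatterjee and Varadhan (2011). The lower bound below is the standard one, in essentially the form used by Dupuis and Medvedev (2022).

## 3 Sorted graphs

A partition $\mathcal P$ of $[n]$ cuts the adjacency matrix into blocks $V\times V'$, with $V,V'\in\mathcal P$. Let $G_{\mathcal P}$ be the matrix in which each entry, including those on the diagonal, is replaced by the average of its block.

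Call $G\in\mathcal G_n$ **sorted** if for every $k\ge1$ there is a partition $\mathcal P$ of $[n]$ into at most $4^k$ *intervals* such that

$$
\|G-G_{\mathcal P}\|_\square\le 1/\sqrt k. \tag{2}
$$

The same labeling must work for all $k$.

**LEMMA 1** *Every directed graph can be relabeled so that it is sorted.*

**Proof.** Start from $\mathcal P_0=\{[n]\}$. Given $\mathcal P_j$, put $b_j=G_{\mathcal P_j}$ and choose $A_j,B_j\subseteq[n]$ attaining $\|G-b_j\|_\square$. Obtain $\mathcal P_{j+1}$ by splitting each class according to membership in $A_j$ and in $B_j$. Thus $\mathcal P_j$ has at most $4^j$ classes.

The set $A_j\times B_j$ is a union of blocks of $\mathcal P_{j+1}$, so $G$ and $b_{j+1}$ have the same integral over it. Hence

$$
\|G-b_j\|_\square=\Big|\int_{A_j\times B_j}(b_{j+1}-b_j)\Big|\le\|b_{j+1}-b_j\|_2 .
$$

The $b_j$ are orthogonal projections of $G$ onto increasing subspaces. By Pythagoras, $\sum_j\|b_{j+1}-b_j\|_2^2\le\|G\|_2^2\le1$. So for each $k$, one of $\mathcal P_0,\dots,\mathcal P_{k-1}$ satisfies (2).

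Now list the nodes $i$ in the lexicographic order of the words

$$
\big(\mathbf 1_{A_0}(i),\mathbf 1_{B_0}(i),\mathbf 1_{A_1}(i),\mathbf 1_{B_1}(i),\dots\big),
$$

breaking ties arbitrarily. A class of $\mathcal P_j$ consists of the nodes with a given prefix of length $2j$, so it becomes an interval. ∎

**LEMMA 2** *The sorted graphs of all sizes have compact closure $\mathcal K$ in $(\mathcal W,\|\cdot\|_\square)$.*

**Proof.** Consider the graphons that are constant on the blocks of some partition of $[0,1]$ into at most $m$ intervals. They form a compact set, since they depend continuously in $L^1$ on the endpoints $0=t_0\le\dots\le t_m=1$ and on $m^2$ values in $[0,1]$. For every $k$, all sorted graphs lie within $1/\sqrt k$ of this set with $m=4^k$. They therefore form a totally bounded set.

It remains to check that $\mathcal W$ is complete. A Cauchy sequence $(h_j)$ has a subsequence that converges weakly in $L^2$ to some $h$. Testing against indicators shows that $0\le h\le 1$. Testing against $\mathbf 1_{A\times B}$ gives

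$$
\|h_j-h\|_\square\le\sup_{l\ge j}\|h_j-h_l\|_\square\to0 .\qquad ∎
$$

## 4 The normalizing constant of a directed ERGM

**THEOREM 1** *(Theorem 10 in Mele, 2017). Let $\mathcal T:\widetilde{\mathcal W}\to\mathbb R$ be bounded and continuous, and define $\psi_n$ by (1). Then*

$$
\lim_{n\to\infty}\psi_n=\psi:=\sup_{h\in\mathcal W}\{\mathcal T(h)-\mathcal I(h)\}.
$$

The supremum over graphons is the same as the supremum over their classes in $\widetilde{\mathcal W}$, which is how Mele writes it.

**Proof.** *Upper bound.* Fix $\varepsilon>0$. There is a $k$ such that

$$
f\in\mathcal K,\quad b\in\mathcal W,\quad \|f-b\|_\square\le1/\sqrt k
\quad\Longrightarrow\quad \mathcal T(f)\le\mathcal T(b)+\varepsilon. \tag{3}
$$

Otherwise take a counterexample $(f_k,b_k)$ for each $k$. By Lemma 2, $f_k$ and $b_k$ converge to a common limit along a subsequence, which contradicts the continuity of $\mathcal T$.

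Put $m=4^k$. For each sorted $G\in\mathcal G_n$, choose a partition $\mathcal P$ into at most $m$ intervals satisfying (2). The *type* of $G$ is this partition together with the number of links in each block. There are at most $n^m$ such partitions, and each link count lies in $\{0,\dots,n^2-1\}$. So there are at most $n^{m+2m^2}$ types.

Fix a type. It determines the graphon $b=G_{\mathcal P}$. A block with $N$ entries and $s$ links can be filled in at most

$$
\binom Ns\le e^{-N\mathcal I(s/N)}
$$

ways; this inequality is $\binom Ns u^s(1-u)^{N-s}\le1$ at $u=s/N$. Multiplying over the blocks, at most $e^{-n^2\mathcal I(b)}$ graphs have this type. By (3), their total weight in (1) is at most

$$
e^{n^2[\mathcal T(b)+\varepsilon-\mathcal I(b)]}\le e^{n^2(\psi+\varepsilon)}.
$$

Each isomorphism class in $\mathcal G_n$ has at most $n!$ members, all of the same weight, and by Lemma 1 one of them is sorted. Therefore

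$$
e^{n^2\psi_n}\le n!\;n^{m+2m^2}\,e^{n^2(\psi+\varepsilon)}.
$$

Since $m$ does not depend on $n$, we get $\limsup\psi_n\le\psi+\varepsilon$. Now let $\varepsilon\to0$.

*Lower bound.* Fix $h\in\mathcal W$. Let $p_n$ be the $n\times n$ matrix of averages of $h$ over the $n^2$ cells, with the diagonal set to zero. Then $p_n\to h$ in $L^1$. This is clear for continuous $h$, and it follows in general because $h\mapsto p_n$ is an $L^1$ contraction. By bounded convergence, $\mathcal I(p_n)\to\mathcal I(h)$.

Draw $G\in\mathcal G_n$ with independent links whose probabilities are the entries of $p_n$, and call its law $Q$. Hoeffding's inequality and a union bound over the $4^n$ pairs $A,B\subseteq[n]$ give, for each $\eta>0$,

$$
Q\big(\|G-p_n\|_\square>\eta\big)\le2\cdot4^ne^{-2\eta^2n^2}\to0 .
$$

So $\|G-h\|_\square\to0$ in probability, and $\mathbb E\,\mathcal T(G)\to\mathcal T(h)$. Independence gives $\mathbb E\log Q(G)=n^2\mathcal I(p_n)$. By Jensen's inequality,

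$$
\psi_n\ \ge\ \frac1{n^2}\log\mathbb E\,\frac{e^{n^2\mathcal T(G)}}{Q(G)}
\ \ge\ \mathbb E\,\mathcal T(G)-\mathcal I(p_n)\ \longrightarrow\ \mathcal T(h)-\mathcal I(h).
$$

Taking the supremum over $h$ gives $\liminf\psi_n\ge\psi$. ∎

## 5 Consequences

### 5.1 Compactness, large deviations and convergence

The results from which Theorem 1 was originally derived can now be recovered from it and its proof.

**COROLLARY 1** *The space $(\widetilde{\mathcal W},\delta_\square)$ is compact (Lemma 5 in Mele, 2017). The function $\mathcal I$ is well defined and lower semicontinuous on it.*

**Proof.** The lower bound showed that every graphon is a cut norm limit of graphs. By Lemmas 1 and 2, the image of $\mathcal K$ in $\widetilde{\mathcal W}$ is therefore dense and compact, so it is the whole space.

Let $h^{(n)}$ be the matrix of cell averages of $h$, diagonal included. Jensen's inequality and $L^1$ convergence give $\mathcal I(h)=\sup_n\mathcal I(h^{(n)})$. Each term is continuous in the cut norm, so $\mathcal I$ is lower semicontinuous in that norm. Since $\mathcal I(h_\sigma)=\mathcal I(h)$, it follows that $\mathcal I(h)\le\liminf\mathcal I(h_j)$ whenever $\delta_\square(h_j,h)\to0$. Applied to constant sequences, this also shows that $\mathcal I$ is constant on classes. ∎

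The next proof is the usual passage from Laplace limits to large deviations; see Dupuis and Ellis (1997).

**COROLLARY 2** *Let $\mathcal T$ be as in Theorem 1, and put $J=\psi-\mathcal T+\mathcal I\ge0$. For closed $F$ and open $U$ in $\widetilde{\mathcal W}$,*

$$
\limsup_{n\to\infty}\frac{\log\pi_n(F)}{n^2}\le-\inf_FJ,\qquad
\liminf_{n\to\infty}\frac{\log\pi_n(U)}{n^2}\ge-\inf_UJ .
$$

*The set $M^*=\{J=0\}$ of maximizers is nonempty. For each $\eta>0$ there are $C,\kappa>0$ such that $\pi_n(\delta_\square(G,M^*)\ge\eta)\le Ce^{-\kappa n^2}$ for all $n$.*

**Proof.** For bounded continuous $\varphi$, Theorem 1 applied to $\mathcal T-\varphi$ and to $\mathcal T$ gives

$$
n^{-2}\log\mathbb E_{\pi_n}e^{-n^2\varphi(G)}\to-\inf(J+\varphi). \tag{4}
$$

For nonempty $F$, take $\varphi=\lambda\,\delta_\square(\cdot,F)$ with $\lambda>0$, and let $h_\lambda$ minimize $J+\varphi$. By (4), the upper limit in the statement is at most $-J(h_\lambda)$. Also $\lambda\,\delta_\square(h_\lambda,F)\le\inf_FJ$. As $\lambda\to\infty$, a subsequence of $h_\lambda$ therefore converges to a point of $F$. Lower semicontinuity gives the first bound.

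If $U$ contains the ball of radius $r$ around $h$, take $\varphi=\lambda\,\delta_\square(\cdot,h)$ with $\lambda r>J(h)$. Then (4) gives

$$
\pi_n(U)+e^{-n^2\lambda r}\ge e^{-n^2(J(h)+o(1))},
$$

which proves the second bound.

Finally, $J$ attains its minimum on every nonempty closed set. Hence $M^*$ is nonempty, and $\inf_FJ>0$ for $F=\{\delta_\square(\cdot,M^*)\ge\eta\}$. The first bound gives the last claim. ∎

The last claim is Theorem 18 in Mele (2017). For $\mathcal T(h)=\log\frac p{1-p}\int h$ with $0<p<1$, the law $\pi_n$ is that of the directed Erdős–Rényi graph, and

$$
J(h)=\int\Big[h\log\frac hp+(1-h)\log\frac{1-h}{1-p}\Big].
$$

This special case is Mele's Theorem 8.

### 5.2 A model with direct and indirect links

Mele's leading example is

$$
\mathcal T(h)=\theta_1\int h(x,y)\,dx\,dy+\theta_2\int h(x,y)h(y,z)\,dx\,dy\,dz,\qquad\theta_2>0. \tag{5}
$$

Put $\ell(\mu)=\theta_1\mu+\theta_2\mu^2-\mathcal I(\mu)$ for $\mu\in[0,1]$. The phase diagram of this function is known from Radin and Yin (2013) and Aristoff and Zhu (2018). The classical Curie–Weiss substitution $s=2\mu-1$ gives it quickly. For $\theta_2>2$, define

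$$
s_0=\sqrt{1-2/\theta_2},\qquad w=\theta_2s_0-2\operatorname{artanh}s_0 .
$$

**COROLLARY 3** *(Theorem 11 in Mele, 2017). For the potential (5), $\psi=\max\ell$, and the maximizing graphons are the constants that maximize $\ell$. Moreover:*

1. *If $\theta_2\le2$, then $\ell$ has a unique maximizer.*
2. *If $\theta_2>2$ and $\theta_1\ge-2$, it has a unique maximizer, which exceeds $1/2$.*
3. *In the V-shaped region $\{\theta_2>2,\ |\theta_1+\theta_2|<w\}$, it has exactly two local maximizers $\mu_1^*<1/2<\mu_2^*$. Elsewhere it has one.*
4. *In this region, both local maximizers are global exactly when $\theta_2=-\theta_1$.*

**Proof.** For functions $u,v$ with values in $[0,1]$, we have $|\int f(x,y)u(x)v(y)|\le\|f\|_\square$. Changing one factor at a time in (5) shows that $\mathcal T$ is Lipschitz in the cut norm. It is also invariant under $h\mapsto h_\sigma$, so Theorem 1 applies. Expanding the square gives

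$$
\mathcal T(h)-\mathcal I(h)=\int\ell(h(x,y))\,dx\,dy-\frac{\theta_2}2\int\big[h(x,y)-h(y,z)\big]^2dx\,dy\,dz .
$$

This is at most $\max\ell$, and a constant attains that value. Any maximizer satisfies $h(x,y)=h(y,z)=h(z,t)$ for almost all $(x,y,z,t)$, so it is constant.

With $s=2\mu-1$ and $\beta=\theta_1+\theta_2$,

$$
\ell'(\mu)=\beta+\theta_2s-2\operatorname{artanh}s,\qquad \ell(\mu)-\ell(1-\mu)=\beta s .
$$

For $\theta_2\le2$, the derivative is strictly decreasing, which proves 1.

For $\theta_2>2$, the derivative falls from $+\infty$ to $\beta-w$ at $s=-s_0$, rises to $\beta+w$ at $s=s_0$, and then falls to $-\infty$. This proves 3. It also proves 2, because $\theta_1\ge-2$ gives $\beta\ge\theta_2-2>(\theta_2-2)s_0>w$.

By the second identity, $\ell$ is symmetric about $1/2$ when $\beta=0$, and every global maximizer satisfies $\beta s\ge0$. This proves 4. ∎

By Corollary 2, a large network drawn from (5) is close in cut distance to one of these maximizing constants, with probability exponentially close to one.
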